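# On the Analysis of Accelerated Hard Thresholding Methods via Steps of Equal Length

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Cevher's recovery guarantee for hard thresholding with a one-shot step size, with the original constants and for structured as well as ordinary sparsity. The proof follows the search line for exactly the distance that separates the iterate from the unknown signal, and compares the objective at the two endpoints. The guarantees for the memoryless, 1-memory, and ∞-memory variants then take a few lines each.

**Keywords:** hard thresholding, line search, restricted isometry property, structured sparsity.

## 1. INTRODUCTION

Let $A\in\mathbb R^{M\times N}$, and let $x^*$ be an unknown member of a model $\Sigma_K\subset\mathbb R^N$ of $K$-sparse vectors. The data are

$$u=Ax^*+n, \tag{1}$$

with arbitrary noise $n$. Hard thresholding methods estimate $x^*$ by alternating descent steps and projections, based on

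$$f(x)=\|u-Ax\|^2,\qquad H_K(z)\in\operatorname{argmin}_{x\in\Sigma_K}\|x-z\|. \tag{2}$$

Their guarantees are expressed through the restricted isometry property (RIP):

$$(1-\delta_J)\|x\|^2\le\|Ax\|^2\le(1+\delta_J)\|x\|^2,\qquad\forall x\in\Sigma_J. \tag{3}$$

Cevher [1] selects the step size by an exact line search on an enlarged support. His main result, Proposition 1 of [1], bounds the residual after this search and deduces linear convergence to the noise level. The other three propositions of [1] build on it.

The proof in [1] uses quadratic surrogates, in the manner of Garg and Khandekar [2]. It introduces an auxiliary step of size $1/(1+\delta_{2K})$ and bounds its decrease by an upper surrogate. It then changes the support of the gradient, completes a square, and applies a lower surrogate. This is the shortest earlier proof of the full statement that we know. Kyrillidis and Cevher [3, 4] obtain other RIP conditions; the analysis in [4] rests on a subspace expansion lemma and several auxiliary RIP estimates. Foucart [5] has a very short argument for thresholding a full gradient step, but it does not give the residual bound for the line search. Momentum methods with a constant step size are analyzed in [6, 7].

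**Contributions:** We replace the surrogate argument by one comparison between two steps of equal length. No descent estimate, completed square, or formula for the step size is needed. We also observe that the ∞-memory method is a two-step recursion in the vectors being thresholded. This removes the sums over past iterates in [1], and with them a calculation that is omitted there. We prove all four propositions of [1], under the same numbers, without using any outside result.

The closest idea to our comparison that we know is due to Garber and Hazan [8]. Their conditional gradient method is built around minimizing a linearized objective over a ball that contains the solution. Here the radius is the exact distance to $x^*$, and it enters only the analysis.

## 2. PRELIMINARIES

**Notation:** All norms are Euclidean. The vector $z_{\mathcal T}$ agrees with $z$ on the index set $\mathcal T$ and vanishes elsewhere. We write $\mathcal X^*=\operatorname{supp}(x^*)$. Ties in $H_K$ are broken arbitrarily, and $\delta_J<1$ is assumed whenever $1-\delta_J$ occurs in a denominator.

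We work with the structured sparsity models of [1, 9]. Thus $\Sigma_J$ is a union of coordinate subspaces of dimension at most $J$, and $\Sigma_J+\Sigma_K\subseteq\Sigma_{J+K}$. Ordinary sparsity is the case where all such subspaces are allowed.

**The objective function:** With $g=A^t(u-Ax)$, expanding the norm gives

$$f(x+h)=f(x)-2\langle g,h\rangle+\|Ah\|^2. \tag{4}$$

**Projections and recursions:** We record two standard facts; see, e.g., [10] for part (b) of the first. The second is needed only for the methods with memory.

PROPERTY 1 (PROJECTION). *For every $z\in\mathbb R^N$, the vector $H_K(z)$ agrees with $z$ on its support, and*

$$\text{(a)}\ \ \|z_{\mathcal X^*}\|\le\|H_K(z)\|,\qquad\text{(b)}\ \ \|x^*-H_K(z)\|\le2\|x^*-z\|.$$

Indeed, the point of a coordinate subspace nearest to $z$ is a restriction of $z$. Since $H_K(z)$ is at least as close to $z$ as $z_{\mathcal X^*}$ and $x^*$ are, Pythagoras' theorem gives (a) and the triangle inequality gives (b).

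PROPERTY 2 (TWO-STEP RECURSION). *Let $p,q,r\ge0$, $p+q<1$, and $\rho^2=p\rho+q$. Suppose that $a_{i+1}\le pa_i+qa_{i-1}+r$ for $i\ge1$. If*

$$a_i\le D\rho^i+\frac r{1-p-q} \tag{5}$$

*holds for $i=0,1$, then it holds for all $i$.*

This follows by induction, as the right side of (5) satisfies the recursion with equality.

## 3. STEP SIZE SELECTION VIA EQUAL LENGTHS

**Motivation:** Given $x\in\Sigma_J$ with support $\mathcal X$, the scheme of [1] forms

$$g=A^t(u-Ax),\qquad\mathcal S=\mathcal X\cup\operatorname{supp}\big(H_K(g_{\mathcal X^c})\big), \tag{6}$$

and moves to the *proxy*

$$b=x+\bar\mu g_{\mathcal S},\qquad\bar\mu\in\operatorname{argmin}_{\mu\in\mathbb R}f(x+\mu g_{\mathcal S}). \tag{7}$$

We write $b_i$ for the proxy of an iterate $x_i$. Every vector supported on $\mathcal S$ lies in $\Sigma_{J+K}$. To bound $f(b)$, we may evaluate $f$ at any point of the search line, including one that depends on $x^*$.

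**Main idea:** Compare the ideal step $e=x^*-x$ with the step $v$ of the same length along $g_{\mathcal S}$. In (4), the linear term favors $v$, by the choice of $\mathcal S$. The quadratic terms nearly cancel, by the RIP. The Appendix turns this into the following statement.

PROPOSITION 1. *Define*

$$\rho_J=2\sqrt{\frac{2\delta_{J+K}}{1-\delta_{J+2K}}},\qquad\eta_J=\frac4{\sqrt{1-\delta_{J+2K}}}.$$

*The proxy $b$ of any $x\in\Sigma_J$ obeys*

$$\|u-Ab\|\le\sqrt{2\delta_{J+K}}\,\|x^*-x\|+\|n\|, \tag{8}$$

$$\|x^*-H_K(b)\|\le2\|x^*-b\|\le\rho_J\|x^*-x\|+\eta_J\|n\|. \tag{9}$$

*In particular, if $x_0\in\Sigma_K$, $x_{i+1}=H_K(b_i)$, and $\rho_K<1$, then*

$$\|x^*-x_i\|\le\rho_K^i\|x^*-x_0\|+\frac{\eta_K}{1-\rho_K}\|n\|. \tag{10}$$

*These bounds persist if the proxy is replaced by any vector supported on $\mathcal S$ whose objective value is no larger.*

For $J=K$, (8)–(10) are exactly (14)–(16) of [1]. The same comparison also gives a rate that is linear in the isometry constant. This is not needed for any of the propositions.

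REMARK 1. *In (8), the factor $\sqrt{2\delta_{J+K}}$ may be replaced by $2\delta/\sqrt{1-\delta}$, where $\delta=\delta_{J+2K}$. Hence (9) and (10) also hold with $\rho_J$ replaced by $4\delta/(1-\delta)$.*

In terms of $\delta_{3K}$ alone, this relaxes the condition for (10) from $\delta_{3K}<1/9$ to $\delta_{3K}<1/5$. The latter threshold is familiar from normalized hard thresholding [11].

**The memoryless variants:** Algorithm 1 of [1] offers two kinds of refinement. The proxy may be replaced by the least squares solution on $\mathcal S$, which Proposition 1 allows. The vector $H_K(b_i)$ may be improved on its own support, by least squares or by a descent step with line search. In all cases,

$$x_{i+1}\in\Sigma_K,\qquad f(x_{i+1})\le f(H_K(b_i)). \tag{11}$$

PROPOSITION 2. *Let $x_0\in\Sigma_K$ and $\rho=2\sqrt{\frac{2\delta_{2K}(1+\delta_{2K})}{(1-\delta_{2K})(1-\delta_{3K})}}<1$. Each of these variants obeys*

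$$\|u-Ax_i\|\le\rho^i\|u-Ax_0\|+\frac{1+\rho+\eta_K\sqrt{1+\delta_{2K}}}{1-\rho}\|n\|. \tag{12}$$

The noise constant is the one obtained in the appendix of [1], which likewise requires $\rho<1$.

## 4. 1-MEMORY VIA A TWO-STEP RECURSION

**Motivation:** The second scheme of [1] adds momentum after thresholding. From $x_0\in\Sigma_{2K}$, it runs

$$y_i=H_K(b_i),\qquad x_{i+1}=y_i+\tau_i(y_i-y_{i-1}), \tag{13}$$

with $\tau_0=0$ and $0\le\tau_i\le1$.

**Main idea:** Here we follow [1]. Every $x_i$ lies in $\Sigma_{2K}$, so Proposition 1 applies with $J=2K$.

PROPOSITION 3. *Let $c=2\sqrt{\frac{2\delta_{3K}}{1-\delta_{4K}}}<\frac13$ and $\rho_+=c+\sqrt{c^2+c}<1$. The iterates (13) obey*

$$\|x^*-y_i\|\le c\|x^*-x_0\|\,\rho_+^i+\frac{4\|n\|}{(1-3c)\sqrt{1-\delta_{4K}}}. \tag{14}$$

This is (22) of [1], with the explicit constants $C_1=c\|x^*-x_0\|$ and $C_2=0$.

## 5. ∞-MEMORY VIA A TWO-STEP RECURSION

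**Motivation:** The third scheme of [1] accumulates all past steps. With the weight $1/4$ analyzed there, it reads

$$x_{i+1}=H_K(x_i+y_i)\quad(i\ge0),\qquad y_i=b_i-x_i+\tfrac14y_{i-1}\quad(i\ge1). \tag{15}$$

We allow any $x_0\in\Sigma_K$ and any $y_0$; in [1], $y_0=0$.

**Main idea:** We track the vector $z_{i+1}=x_i+y_i$ that is about to be thresholded. As with Polyak's heavy ball method [12], the accumulated history is then a single difference:

$$z_{i+1}=b_i+\tfrac14(z_i-x_{i-1}),\qquad i\ge1. \tag{16}$$

PROPOSITION 4. *Let $c=\sqrt{\frac{2\delta_{2K}}{1-\delta_{3K}}}<\frac18$ and $\rho_+=\frac18+c+\sqrt{(\frac18+c)^2+\frac12}<1$. The iterates (15) obey*

$$\|x^*-x_i\|\le D\rho_+^i+\frac{16\|n\|}{(1-8c)\sqrt{1-\delta_{3K}}}, \tag{17}$$

*where $D=2\max\{\|x^*-x_0\|,\ \|x^*-x_0-y_0\|/\rho_+\}$.*

This is (25) of [1] with $D_1=D$ and $D_2=0$. The noise constant is one eighth of the value given in the appendix of [1].

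## 6. CONCLUSIONS

The guarantee for the one-shot step size comes from one point on the search line: the point whose distance from the iterate equals that of $x^*$. Evaluating the objective there gives the residual bound directly. The remaining guarantees of [1] follow from the RIP, the triangle inequality, and scalar recursions of order at most two.

## APPENDIX A. PROOFS OF THE RESULTS

*Proof.* [Proposition 1] Let $e=x^*-x$ and $v=\|e\|\,g_{\mathcal S}/\|g_{\mathcal S}\|$, with $v=0$ if $g_{\mathcal S}=0$. Both lie in $\Sigma_{J+K}$. By Cauchy–Schwarz, and Property 1(a) for $z=g_{\mathcal X^c}$,

$$\langle g,e\rangle\le\|g_{\mathcal X\cup\mathcal X^*}\|\,\|e\|\le\|g_{\mathcal S}\|\,\|e\|=\langle g,v\rangle.$$

The point $x+v$ is on the search line, and $f(x+e)=\|n\|^2$. So (4) and the RIP give

$$f(b)-\|n\|^2\le f(x+v)-f(x+e)\le\|Av\|^2-\|Ae\|^2\le2\delta_{J+K}\|e\|^2, \tag{18}$$

which implies (8). Next, $x^*-b\in\Sigma_{J+2K}$, so

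$$\sqrt{1-\delta_{J+2K}}\,\|x^*-b\|\le\|A(x^*-b)\|\le\|u-Ab\|+\|n\|.$$

With (8) and Property 1(b), this is (9). Iterating (9) with $J=K$ gives (10). We used only that $b$ is supported on $\mathcal S$ and that $f(b)\le f(x+v)$, so the last claim holds too. □

*Proof.* [Remark 1] Keep $e$ and $v$ as above. If $v=0$, then (18) gives $f(b)\le\|n\|^2$, and we are done. Otherwise $\|v\|=\|e\|$, so $v-e$ is orthogonal to $v+e$. The span of $e$ and $v$ lies in $\Sigma_{J+2K}$. On this span, the symmetric form $\langle A\,\cdot,A\,\cdot\rangle-\langle\cdot,\cdot\rangle$ has norm at most $\delta$, by (3).

Put $R=\sqrt{f(x+v)}=\|A(e-v)+n\|$. Then (18) and the RIP yield

$$R^2-\|n\|^2\le\langle A(v-e),A(v+e)\rangle\le2\delta\|e\|\,\|v-e\|\le\frac{2\delta\|e\|}{\sqrt{1-\delta}}\,(R+\|n\|).$$

Hence $\|u-Ab\|\le R\le2\delta\|e\|/\sqrt{1-\delta}+\|n\|$. The passage from (8) to (9) and (10) is unchanged. □

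*Proof.* [Proposition 2] By (11) and the RIP,

$$\|u-Ax_{i+1}\|\le\sqrt{1+\delta_{2K}}\,\|x^*-H_K(b_i)\|+\|n\|,\qquad\|x^*-x_i\|\le\frac{\|u-Ax_i\|+\|n\|}{\sqrt{1-\delta_{2K}}}.$$

Linking these by (9) gives

$$\|u-Ax_{i+1}\|\le\rho\|u-Ax_i\|+\big(1+\rho+\eta_K\sqrt{1+\delta_{2K}}\big)\|n\|,$$

and (12) follows by iteration. □

*Proof.* [Proposition 3] Let $a_i=\|x^*-y_i\|$, $r=\eta_{2K}\|n\|$, and $D=c\|x^*-x_0\|$. For $i\ge1$, (13) gives $\|x^*-x_{i+1}\|\le2a_i+a_{i-1}$. Since $c=\rho_{2K}$, (9) yields

$$a_{i+1}\le2ca_i+ca_{i-1}+r.$$

It also yields $a_0\le D+r$ and, because $x_1=y_0$,

$$a_1\le ca_0+r\le\rho_+D+\frac r{1-3c}.$$

Property 2 with $p=2c$ and $q=c$ gives (14). □

*Proof.* [Proposition 4] Set $z_0=x_0$ and $a_i=2\|x^*-z_i\|$. Then $x_i=H_K(z_i)$ for all $i$, so $\|x^*-x_i\|\le a_i$ by Property 1(b). Since $\rho_K=2c$, (16) and (9) give, for $i\ge1$,

$$\begin{aligned}a_{i+1}&\le2\|x^*-b_i\|+\tfrac12\|x^*-z_i\|+\tfrac12\|x^*-x_{i-1}\|\\&\le\big(2c+\tfrac14\big)a_i+\tfrac12a_{i-1}+\eta_K\|n\|.\end{aligned}$$

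The definition of $D$ ensures $a_0\le D$ and $a_1\le D\rho_+$. Property 2 with $p=2c+\frac14$ and $q=\frac12$ gives (17). □

## REFERENCES

[1] Cevher, V., "On accelerated hard thresholding methods for sparse approximation," in [*Wavelets and Sparsity XIV*], *Proc. SPIE* **8138** (2011).

[2] Garg, R. and Khandekar, R., "Gradient descent with sparsification: An iterative algorithm for sparse recovery with restricted isometry property," in [*ICML*], 337–344 (2009).

[3] Kyrillidis, A. and Cevher, V., "Recipes on hard thresholding methods," in [*CAMSAP*] (2011).

[4] Kyrillidis, A. and Cevher, V., "Matrix recipes for hard thresholding methods," *J. Math. Imaging Vis.* **48**, 235–265 (2014).

[5] Foucart, S., "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM J. Numer. Anal.* **49**(6), 2543–2563 (2011).

[6] Khanna, R. and Kyrillidis, A., "IHT dies hard: Provable accelerated iterative hard thresholding," arXiv:1712.09379 (2017).

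[7] Sun, Z.-F., Zhou, J.-C., Zhao, Y.-B., and Meng, N., "Heavy-ball-based hard thresholding algorithms for sparse signal recovery," arXiv:2204.09300 (2022).

[8] Garber, D. and Hazan, E., "A linearly convergent conditional gradient algorithm with applications to online and stochastic optimization," arXiv:1301.4666 (2013).

[9] Baraniuk, R., Cevher, V., Duarte, M., and Hegde, C., "Model-based compressive sensing," *IEEE Trans. Inform. Theory* **56**(4), 1982–2001 (2010).

[10] Needell, D. and Tropp, J., "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.* **26**(3), 301–321 (2009).

[11] Tanner, J. and Wei, K., "Normalized iterative hard thresholding for matrix completion," *SIAM J. Sci. Comput.* **35**(5), S104–S125 (2013).

[12] Polyak, B. T., "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.* **4**(5), 1–17 (1964).
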